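# Capacitated Trees, Their Linear Relaxations, and the Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the capacitated minimal spanning tree problem with identical customers, an arbitrary capacity $K$, and costs that satisfy the triangle inequality. We show that the linear relaxation defined by the tree and packing constraints has worst-case integrality gap exactly 2. The gap is still 2 after we add all of the multistar, ladybug, and clique cluster inequalities that Araque, Hall and Magnanti proved to be facets of the capacitated tree polytope. We then show that this factor is a limitation of the inequalities and not of the problem: for an absolute constant $\delta>0$, a deterministic polynomial-time algorithm finds a capacitated tree costing at most $2-\delta$ times the optimum. The constant $\delta$ is extremely small. The best previously published guarantee for general metrics and general $K$ is $3-2/K$.

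## 1 Introduction

A greedy algorithm solves the minimal spanning tree problem, and a simple family of inequalities describes its polytope. Both properties disappear once each subtree off a root may contain at most $K$ customers. The resulting *capacitated minimal spanning tree problem* is a basic model of centralized network design, and Papadimitriou [1978] showed that it is NP-hard. Research on it has pursued two goals: heuristics that find good trees, and lower bounds that certify them.

For costs that satisfy the triangle inequality, Altinkemer and Gavish [1988] obtained a $(3-2/K)$-approximation algorithm by adapting the tour partitioning method of Haimovich and Rinnooy Kan [1985]. Jothi and Raghavachari [2005] improved the guarantee for geometric problems and for very small capacities. To our knowledge, no published algorithm has a guarantee bounded away from 3 for general metrics and general $K$.

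Araque, Hall and Magnanti [1990] took up the second goal. Prompted by the large gaps that computational studies had reported, they studied the packing constraints and introduced the multistar, ladybug, and clique cluster facets. Their work leaves two questions. How close to the optimum must the resulting bound be? And can an efficient method guarantee more?

We answer both questions for identical customers and metric costs.

(i) The linear programming bound is always at least half of the optimum. In the worst case it is no better, even with all of these facets (Theorem 4.1).

(ii) A polynomial-time algorithm has guarantee $2-\delta$, for a constant $\delta>0$ that depends on neither $K$ nor the number of customers (Theorem 7.1).

By (i), no analysis that compares a heuristic with this linear program could prove (ii). Our $\delta$ is far too small to matter in practice; the point of (ii) is that the barrier can be crossed.

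We draw on several ideas from vehicle routing. Zhao and Xiao [2026] recently obtained a 2-approximation algorithm for the splittable routing problem by using matroid parity to find a tour whose length is discounted by the radial lower bound. Our route to the factor 2 is the analog of their idea for trees, where matroid intersection suffices. Rathinam and Sengupta [2006] had used matroid intersection earlier to prescribe the two ends of paths. Blauth, Traub and Vygen [2023] observed that when the radial bound is nearly tight, optimal routes run almost straight to tight clusters of customers. Section 6 starts from this observation and uses the notion of regret, as in Friggstad and Swamy [2014]. Our contribution is the lower bound in (i) and the constructions of Sections 2.4, 5 and 6, which go below 2.

In the next section we give the formulation and collect the splitting arguments that we use repeatedly. Section 3 is an informal preview. Section 4 determines the integrality gap. Sections 5 and 6 treat problems with small and large radial bounds, and Section 7 combines them. We close with some open questions.

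## 2 Preliminary Results

### 2.1 The Formulation and the Radial Bound

Let $V$ be a set of $n$ customers and let $0$ be the root. The costs $c$ on $V\cup\{0\}$ are symmetric and nonnegative and satisfy the triangle inequality. Distinct vertices may be at distance zero. A *branch* of a spanning tree is a component obtained by deleting the root. A tree is *capacitated* if each branch has at most $K$ vertices. Let $L$ be the least cost of a capacitated tree, where a tree may use each customer only once.

Write $E(S)$ for the edges within $S$, and $X(F)=\sum_{e\in F}x_e$. The linear relaxation minimizes $c^Tx$ over all $x\ge0$ satisfying

$$X(E(V\cup\{0\}))=n, \tag{2.1}$$

$$X(E(S))\le |S|-\lceil |S|/K\rceil,\qquad S\subseteq V, \tag{2.2}$$

$$X(E(U))\le |U|-1,\qquad 0\in U\subseteq V\cup\{0\}. \tag{2.3}$$

The *depth* of $v$ is $d(v)=c_{0v}$. For $U\subseteq V$, let $R(U)=\sum_{v\in U}d(v)/K$. We call $R=R(V)$ the *radial bound*. If $D_i$ is the largest depth in the $i$th branch of an optimal tree, then

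$$R\le\sum_i D_i\le L. \tag{2.4}$$

We assume that $2\le K\le n$. Our algorithms also assume that all depths are positive. A customer of depth zero can be attached to the root and deleted, which does not increase the optimum.

We use two published results.

- *Matroid intersection* [Edmonds 1970; Grötschel, Lovász and Schrijver 1988]. The convex hull of the common bases of two matroids is the intersection of their base polytopes. In polynomial time we can optimize over it, with additional explicit linear constraints, and write any of its rational points as a convex combination of polynomially many common bases.
- *Trees on $k$ vertices* [Garg 2005]. Given a vertex $a$ and an integer $k$, we can find in polynomial time a $k$-vertex tree containing $a$ whose cost is at most twice the minimum.

The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. We describe several steps with random choices and remove the randomness in Section 7.

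### 2.2 Marked Trees

A *marked tree* is a spanning tree $T$, not necessarily capacitated, with one marked vertex in each branch. Its *trunk* is the union of the paths from the root to the marks. All other edges and vertices are *side* edges and *side* vertices. Define

$$\Phi(T)=c(T)+c(\mathrm{side})+R=2c(T)-c(\mathrm{trunk})+R. \tag{2.5}$$

The cost of the trunk is at least the total depth of the marks.

Marked trees correspond to common bases of two graphic matroids on $V\cup\{0\}$. The ground set consists of the edges between customers and a *pair element* $(u,v)$ for each $u,v\in V$. The pair element acts as the edge $0v$ in the first matroid and as the edge $0u$ in the second. A common base thus consists of a forest on $V$ and pair elements that give each component exactly one *entry* $v$ and exactly one *exit* $u$. We join the entries to the root and mark the exits.

### 2.3 Splitting Arguments

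When we write a tree edge as $pu$, the vertex $p$ is the parent of $u$. Every vertex counts as its own descendant.

**Lemma 2.1** *(Intervals). Let $H$ be a rooted tree with ordered children, and divide a final segment $J$ of its preorder into intervals. We can span each interval by a tree on its own vertices, at a total cost of at most the cost of the parent edges of the vertices in $J$ plus the cost of a set of* climbed *edges. An edge $pu$ is climbed only if the last descendant of $u$ lies in $J$, is not the last vertex of $H$, and is not in the same interval as $p$.*

**Proof:** In each interval, keep the parent edge of every vertex whose parent is in that interval. Let $v_1,v_2,\dots$ be the other vertices of the interval, in order, and join $v_j$ to $v_{j+1}$.

The parent of $v_{j+1}$ precedes the interval, so it is an ancestor of $v_j$. The tree path from $v_j$ to $v_{j+1}$ therefore climbs to this parent and then descends the parent edge of $v_{j+1}$. For each edge $pu$ that it climbs, $p$ precedes the interval and the last descendant of $u$ immediately precedes $v_{j+1}$. In particular, no edge is climbed twice. The triangle inequality completes the proof. ∎

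Order the children in a marked tree so that trunk children come last. The *span* of a side edge $pu$ is the preorder position of the last descendant of $u$ minus the position of $p$.

**Lemma 2.2** *(Splitting). From a marked tree $T$ on the customers $U$, we can construct a capacitated tree on $U$ of cost at most*

$$c(T)+R(U)+\sum_{e\ \mathrm{side}}c_e\min\{1,\mathrm{span}(e)/K\}.$$

*For $U=V$, this quantity is at most $\Phi(T)$.*

**Proof:** Cut the preorder of each branch at every $K$th position, with a uniformly random offset, and apply Lemma 2.1. The first interval keeps the root edge of the branch. Join each other interval to the root through its first vertex. A vertex begins such an interval with probability at most $1/K$, so these edges have expected cost at most $R(U)$. Trunk edges are never climbed. A side edge $e$ is climbed with probability at most $\mathrm{span}(e)/K$. ∎

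In particular, a path from the root can be split into pieces of at most $K'$ customers at an additional cost of at most $\sum_v d(v)/K'$, summed over its customers.

### 2.4 Trimming a Subtree

For a side edge $e=pu$, let $S_e$ be the set of descendants of $u$, and let $h(e)$ be the length of a longest downward path from $u$. Put

$$\ell(e)=c_e+h(e),\qquad r(e)=|S_e|\bmod K,\qquad \sigma(e)=1-r(e)/K.$$

A family of side edges is *separated* if its sets $S_e$ are disjoint and none of them contains the upper end of an edge of the family. The *load* of $e$ is the sum of $r(e')$ over the other edges $e'$ of the family that have the same upper end.

**Lemma 2.3** *(Trimming). For each edge $e=pu$ of a separated family, choose one of the gains*

$$\text{(a)}\quad \sigma(e)\ell(e)-c_e\,\mathrm{load}(e)/K,\qquad\qquad \text{(b)}\quad \ell(e)-\sigma(e)d(u).$$

*We can construct a capacitated tree costing at most $\Phi(T)$ minus the sum of the chosen gains.*

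**Proof:** For $U\subseteq S_e$, let $c[U]$ be the cost of the parent edges of the vertices in $U$. The subtree contributes $2c[S_e]+R(S_e)$ to $\Phi(T)$.

Order it so that its rightmost path $Q$ from $u$ is a longest path. Then $c[Q]=\ell(e)$. Let $A$ be the first $r(e)$ vertices in preorder, let $J=S_e\setminus A$, and let $Q'$ be the path from $u$ to the last vertex of $A$. If $A$ is empty, so is $Q'$.

Divide $J$ into intervals of exactly $K$ vertices and join each to the root through its shallowest vertex. These root edges cost at most $R(J)$. In Lemma 2.1, every climbed edge has its lower end in $(J\cup Q')\setminus Q$. We therefore serve $J$ at a cost of at most

$$2c[J]+R(J)-g_0,\qquad\text{where}\quad g_0=c[Q\cap J]-c[Q'\setminus Q].$$

If $Q'$ leaves $Q$, then the part of $Q$ below the branching point lies in $J$ and is at least as long as the part of $Q'$ below that point. Hence $g_0\ge0$. Since $A$ contains $Q\cap A$ and $Q'\setminus Q$, we also have $g_0+c[A]\ge\ell(e)$. If $A$ is empty, we have already gained $\ell(e)$.

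For (a), leave $A$ in the tree, and place the remaining edges of the family first among the children of $p$. Edges within $A$ have span at most $r(e)$, and $e$ has span at most $r(e)+\mathrm{load}(e)$. Applying Lemma 2.2 to what remains of $T$ gives a total gain of at least $g_0+\sigma(e)c[A]-c_e\,\mathrm{load}(e)/K$. This is at least (a).

For (b), make $A$ a branch, joined to the root through its shallowest vertex. It costs at most $c[A]+R(A)+\sigma(e)d(u)$. The gain is at least $g_0+c[A]-\sigma(e)d(u)$, which is at least (b). ∎

## 3 The Factor of Two: an Introduction

Mark a deepest vertex in each branch of an optimal tree. By (2.4), the trunk then costs at least $R$, so $\Phi\le 2L$. Matroid intersection finds a marked tree that meets this bound. To improve on it, we must avoid one of two forms of waste.

**Side edges.** If $R$ is well below $L$, the waste lies in paying twice for side edges. The lemmas of Section 2 usually recover part of this payment. The exception is a *hub*: a customer with long edges to many tight clumps. Only one branch can contain the hub, so most of the clumps must be joined to each other at twice the price. Section 4 shows that the known inequalities do not detect this situation. In Section 5 we add a constraint that counts the customers lying behind the edges of a hub.

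**Second trips.** If $R$ is close to $L$, a typical optimal branch runs almost straight to a *core* of nearly $K$ customers. Splitting a path that follows it may pay for a second trip to the core. If no other branch comes near, a ball around the core contains at most $K$ customers, and we can serve it directly. Otherwise two branches pass near the core. In Section 6 we force two of our own paths to do the same, and then move customers from one to the other.

## 4 Packing, Multistar, Ladybug and Clique Cluster Inequalities

Let $LP^+$ be the relaxation (2.1)–(2.3) together with the inequalities of Propositions 5.1, 5.2, 6.1, 7.1 and 7.2 of Araque, Hall and Magnanti [1990]. We need only their validity for capacitated trees and the form of their left-hand sides.

- *Large and small multistars:* $bX(E(N))+X(E(N,S))$, with $N,S$ disjoint and $2\le b\le K$.
- *Ladybugs:* $bX(E(B))+bX(E(B,N))+KX(E(N))+X(E(N,S))$, with $B,N,S$ disjoint and $2\le b<K$.
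- *Clique clusters:* $\sum_iX(E(C_i))$, where the sets $C_i$ meet only in one common vertex. All but one of them have at least $K/2$ other vertices. The *augmented* version also gives coefficient 1 to some root edges.

Here $E(N,S)$ denotes the edges between $N$ and $S$.

**Theorem 4.1** *For identical customers and metric costs, $L\le 2c^Tx$ for every $x\ge0$ satisfying (2.1)–(2.3). Over all instances and capacities, the supremum of the ratio of $L$ to the value of $LP^+$ is exactly 2.*

**Proof (Upper bound):** The vector $x$ lies in the spanning tree polytope. Replace each $x_{0v}$ by $b_v=1/K$. By (2.2), the new vector lies in the forest polytope. Increase the $b_v$ for as long as this remains true. Each customer then belongs to a set $S\subseteq V$ with $X(E(S))+b(S)=|S|$. Such sets are closed under union, so $V$ is one of them, and the new vector also lies in the spanning tree polytope.

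In particular, $b(V)=\sum_vx_{0v}$. Give the pair element $(u,v)$ the value $b_ux_{0v}/b(V)$. Together with the values of $x$ on $E(V)$, this gives a point in both base polytopes of Section 2.2. It is therefore the mean of a random marked tree with expected cost $c^Tx$, whose marks have expected total depth $\sum_ub_ud(u)\ge R$. By (2.5), $\mathbb E\,\Phi\le2c^Tx$, and Lemma 2.2 applies.

**(Lower bound):** Let $q\ge4$ and $K=q^5$. Take a hub $h$ and $m=q^4$ clumps, each consisting of $q^2$ customers at one location. The root and the clumps are at distance 1 from $h$ and at distance 2 from each other.

In any tree, every clump has a vertex whose parent is outside the clump. That edge costs 2 unless the parent is $h$. If all such edges of a clump come from $h$, the whole clump lies in the branch of $h$, and at most $q^3$ clumps can do so. Thus $L\ge2m-q^3$.

Span clump $j$ by a path that begins with the vertices $f_j,f_j'$. Let $x=1$ on these paths and on the edge $0h$. Let $x_{hf_j}=1-1/q$ and $x_{0f_j}=1/q$. Then $c^Tx=1+m(1+1/q)$, so the ratio tends to 2 provided that $x$ is feasible.

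The vector $x$ is a convex combination of two spanning trees, so it satisfies (2.1) and (2.3). Let $a\ge0$ be the coefficient vector of any other inequality of $LP^+$. It suffices to construct a capacitated tree whose $a$-value is at least $a^Tx$. Begin with the paths and the edge $0h$. For each clump we must add a value of $(1-1/q)a_{hf_j}+a_{0f_j}/q$.

If $a_{0f_j}\ge a_{hf_j}$, add the edge $0f_j$. In the remaining cases $a_{0f_j}=0<a_{hf_j}$. If $a_{f_jf_j'}=0$, delete the edge $f_jf_j'$ and add $hf_j$.

For every other clump, one of $f_j,f_j'$ belongs to a set $Q$, equal to $N$, $B$, or some $C_i$, in which all edges have coefficient at least $a_{hf_j}$. (For a packing constraint, $Q$ is its defining set.) Indeed, $f_j$ itself has this property unless it is a satellite, that is, a member of the set $S$ of a multistar or ladybug. In that case $a_{hf_j}=1$ and $f_j'\in N$.

Group these clumps according to $Q$ and the value of $a_{hf_j}$. Multistars and ladybugs give at most four groups. A clique cluster gives at most $1+(n-1)/(K/2)=2q+1$. Divide each group into blocks of $q$ clumps, leaving fewer than $q$ over. Connect each block by $q-1$ edges of $Q$, which supplies the required value. Attach each leftover clump by its edge $hf_j$. Finally, join every unattached component to the root.

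Each block has $q^3\le K$ vertices. The branch of $h$ has at most $1+m+(2q+1)(q-1)q^2\le K$ vertices. The tree is therefore capacitated. ∎

## 5 Problems with a Small Radial Bound

**Proposition 5.1** *For each fixed $0<\eta<1$, a polynomial-time algorithm finds a capacitated tree of cost at most $(2-\Omega(\eta^6))L$ whenever $R\le(1-\eta)L$.*

Throughout this section, $\gamma=\eta/48$ and $\alpha=\gamma\eta/24$.

### 5.1 A Linear Program over Marked Trees

In the matroids of Section 2.2, give each edge between customers two parallel copies, one *controlled* and one *free*. For distinct customers $p,u$, define

$$s(p,u)=\min\bigl\{K,\ |\{w\in V: c_{uw}\le c_{pu}/2\}|\bigr\}.$$

A controlled copy of $e$ costs $c_e$, a free copy costs $\frac43c_e$, and a pair element $(u,v)$ costs $d(v)$. We minimize this cost over the common base polytope, subject to

$$\sum_{(u,v)}d(u)\,x_{(u,v)}\ge R, \tag{5.1}$$

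$$\sum_{u\ne p}s(p,u)\,x^{\mathrm{controlled}}_{pu}\le3K,\qquad p\in V. \tag{5.2}$$

**Lemma 5.2** *The value of this linear program is at most $L$.*

**Proof:** Take an optimal tree with a deepest vertex of each branch marked. It satisfies (5.1). Call a side edge $e=pu$ *slack* if some customer $w\notin S_e$ has $c_{uw}\le c_e/2$, and fix one such $w$. Use controlled copies for all edges that are not slack.

A side edge $e=pu$ that is not slack has $s(p,u)\le|S_e|$. Hence the controlled edges from $p$ to its side children contribute at most $K$ to (5.2). The parent edge of $p$ and the edge to its trunk child contribute at most $K$ each.

Consider a preorder of the tree and the preorder obtained by reversing the order of the children at every vertex. For each slack edge, $w$ precedes $u$ in at least one of them. Choose the order in which this happens for at least half of the slack cost, and for those edges make $w$ the parent of $u$. Parents still precede their children, so the result is a marked tree with the same trunk.

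Use free copies for the new edges and the remaining slack edges. A replaced edge now costs at most $\frac23c_e$ and an unreplaced one costs $\frac43c_e$. The total has not increased. ∎

Decompose an optimal solution into polynomially many marked trees, and let $T$ be a random tree from this decomposition. Let $\pi$ be the expected cost, under $c$, of its free edges. Then $\mathbb E\,c(T)\le L-\pi/3$ and $\mathbb E\,c(\mathrm{trunk})\ge R$. Consequently

$$\mathbb E\,\Phi(T)\le2L-\tfrac23\pi. \tag{5.3}$$

### 5.2 Sites

A side edge $e=pu$ is a *site* if $|S_e|\le K/2$ or $\ell(e)\ge\gamma d(u)/2$.

**Lemma 5.3** *Suppose that each tree of the decomposition is given a separated family of sites, and that $\mathbb E\sum_e\ell(e)\ge\alpha L$. Then we can construct a capacitated tree of cost at most $(2-\Omega(\gamma^2\alpha^2))L$.*

**Proof:** Assign each site $e$ to the first of the following classes that applies.

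1. $h(e)>c_e/8$.
2. $\sigma(e)<\gamma/4$.
3. Some vertex of $S_e$ is within $c_e/2$ of a vertex outside $S_e$, possibly the root.
4. The edge $e$ is a free copy.
5. None of the above.

Some class has $\mathbb E\sum\ell(e)\ge\alpha L/5$. In classes 2 through 5 we have $c_e\ge\frac89\ell(e)$, so if it is one of these, it also has $\mathbb E\sum c_e\ge\alpha L/6$. In each case we improve on (5.3).

*Class 1.* Replace $e=pu$ by the first edge $e'=uu'$ of a longest downward path from $u$. Then $\ell(e')=h(e)\ge\ell(e)/9$. The new family is separated and all its loads are zero. If $|S_e|\le K/2$, gain (a) of Lemma 2.3 is at least $\ell(e')/2$. Otherwise
$$d(u')\le d(u)+\ell(e')\le19\,\ell(e')/\gamma .$$
Use (a) if $\sigma(e')\ge\gamma/38$, and (b) if not. In every case the gain is $\Omega(\gamma)\ell(e)$.

*Class 2.* Here $|S_e|>K/2$, so $\ell(e)\ge\gamma d(u)/2$. Gain (b) is at least $\ell(e)/2$.

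*Class 3.* For each site, fix an edge of cost at most $c_e/2$ leaving $S_e$, and toss a fair coin. Substitute this edge for $e$ if the coin shows heads and the outer end of the edge is not in a set $S_{e'}$ whose coin shows heads. If the outer end is the root, mark the inner end. The result is a marked tree. Each substitution occurs with probability at least $1/4$ and reduces $\Phi$ by at least $c_e$.

*Class 4.* In this case $\pi\ge\alpha L/6$, so (5.3) suffices.

*Class 5.* Constraint (5.2) bounds the load at a hub only on average, and a hub might be overloaded in every tree that uses it. We remove this correlation by choosing the hubs again, independently.

For $U\subseteq V$, let $z_U$ be the probability that $U=S_e$ for a site $e$ of class 5. Suppose $z_U>0$, and let $\mu(U)$ be the distance from $U$ to the other vertices, including the root. For any such site, $c_e<2\mu(U)$, and the tree edges within $U$ cost at most $c_e/8<\mu(U)/4$. So for every $\tau\in[\mu(U)/4,\mu(U))$, the set $U$ is a component of the graph of edges costing at most $\tau$.

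The number of components of this graph that avoid the root integrates over $\tau$ to the cost of a minimal spanning tree. Hence $\sum_U\mu(U)\le\frac43L$. Call $U$ *frequent* if $z_U\ge\zeta=\alpha/32$. The other sets contribute at most $\frac83\zeta L=\alpha L/12$ to $\mathbb E\sum c_e$. The frequent sets therefore contribute at least $\alpha L/12$.

A *configuration* of $U$ consists of a site $e=pu$ with $S_e=U$ and the subtree below it. We call $p$ its hub. Let $\nu_U$ be the distribution of the configuration in $T$, given that $U$ occurs in class 5. Such an edge is controlled, and all of $U$ lies within $c_e/8$ of $u$. Thus $\min\{K,|U|\}\le s(p,u)$, and (5.2) gives

$$\sum_{U\ \mathrm{frequent}}\nu_U(\text{the hub is }p)\,\min\{K,|U|\}\le3K/\zeta,\qquad p\in V. \tag{5.4}$$

Draw $T$. For each frequent set $U$ occurring in class 5 of $T$, independently draw a new configuration from $\nu_U$ and toss a coin that shows heads with probability $\theta=\gamma\zeta/24$. Move $U$ to its new configuration if two conditions hold:

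- its own coin shows heads;
- the coin of the set containing its new hub shows tails.

If none of these sets contains the new hub, use a fresh coin for the second condition.

No moved set contains the new hub of another. We therefore obtain a marked tree with the same trunk, in which the new edges form a separated family. Given $T$ and all the configurations, each set moves with probability exactly $\theta(1-\theta)$. The old and new configurations of $U$ have the same distribution, so $\mathbb E\,\Phi$ is unchanged.

Now condition on the new configuration of $U$ and on its being moved. Every other coin shows heads with probability at most $\theta$. By (5.4), the expected load of the new edge is at most $3\theta K/\zeta=\gamma K/8$. Since $\sigma(e)\ge\gamma/4$, gain (a) has expectation at least $\gamma c_e/8$. The total expected gain is at least

$$\theta(1-\theta)\cdot\frac{\gamma}{8}\cdot\frac{\alpha L}{12}=\Omega(\gamma^2\alpha^2)L.\qquad∎$$

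### 5.3 Proof of Proposition 5.1

If $\mathbb E\,c(\mathrm{side})\le\eta L/2$, the first expression in (2.5) gives $\mathbb E\,\Phi\le(2-\eta/2)L$. Assume therefore that $\mathbb E\,c(\mathrm{side})>\eta L/2$.

Call a side vertex *light* if it has at most $K/2$ descendants, and *heavy* otherwise. The *skeleton* consists of the side edges with a heavy lower end. A *skeleton leaf* is a heavy vertex with no heavy child.

Partition the skeleton into downward paths. At each heavy vertex, continue into the child that gives the longest downward skeleton path, counting the edge to that child. This yields one path for each skeleton leaf $z$. Let $\ell_z$ be its length. We call the path

- *short* if $\ell_z<2\gamma d(z)$,
- *long* if $\ell_z\ge2d(z)$, and
- *medium* otherwise.

The subtree at a skeleton leaf $z$ has more than $K/2$ vertices, each of depth at least $d(z)$ minus the cost of that subtree. These subtrees are disjoint, so $\sum_zd(z)\le2R+c(T)$. The short paths thus have expected cost at most $6\gamma L=\eta L/8$. It follows that one of the following four sets of edges has expected cost at least $\eta L/12$.

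*Edges with a light upper end.* Their spans are at most $K/2$. Lemma 2.2 saves half of their cost.

*Edges with a light lower end whose upper end is not light.* They form a separated family of sites, and Lemma 5.3 applies.

*Long paths.* For each long path, delete its top edge, add the edge $0z$, and mark the lower end of the deleted edge. The rest of the path becomes trunk. By (2.5), $\Phi$ decreases by at least $\ell_z-d(z)\ge\ell_z/2$.

*Medium paths.* On each medium path, let $e_z=pu$ be the lowest edge whose upper end is at distance at least $\gamma d(z)$ from $z$ along the path. Then
$$\ell(e_z)\ge\gamma d(z)\ge\gamma\ell_z/2 .$$
Moreover $d(u)\le2d(z)$, so $e_z$ is a site.

Every downward skeleton path from $u$ has length less than $\gamma d(z)$. Any other skeleton leaf $z'\in S_{e_z}$ therefore has $d(z')\ge(1-2\gamma)d(z)$ and $\ell_{z'}<\gamma d(z)\le2\gamma d(z')$. Its path is short. Hence $S_{e_z}$ contains the leaf of no other medium path, and the family $\{e_z\}$ is separated. Since $\mathbb E\sum\ell(e_z)\ge\gamma\eta L/24=\alpha L$, Lemma 5.3 applies.

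We carry out all of these constructions and keep the cheapest tree. The saving is $\Omega(\gamma^2\alpha^2)L=\Omega(\eta^6)L$. ∎

## 6 Problems with a Large Radial Bound

**Proposition 6.1** *There are absolute constants $\eta,\delta'>0$ and a polynomial-time algorithm that finds a capacitated tree of cost at most $(2-\delta')L$ whenever $R\ge(1-\eta)L$.*

We will first choose a small constant $\rho\le1/100$, and then a small constant $\varepsilon\le\rho/12$. We set $\eta=\varepsilon^3$. The constants in $O(\cdot)$ do not depend on these choices.

### 6.1 Layered Paths

All paths in this section start at the root. The *regret* of a path is its length minus the depth of its last vertex. Equivalently, it is the sum of the nonnegative quantities $c_{uv}+d(u)-d(v)$ over its steps $uv$. The *value* of a path is its length plus its regret. Deleting a vertex and shortcutting increases neither the length nor the regret.

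Consider a set of *points*, each a customer or a copy of one, partitioned into ordered layers. Some layers are *exclusive*. Some points in exclusive layers are *optional* and carry a nonnegative reward. A *path system* is a set of paths, disjoint except at the root, with the following properties:

- it covers every point that is not optional;
- each path visits the layers in nondecreasing order;
- each path contains at most one point of each exclusive layer.

Its reward is the total reward of the optional points that it covers.

**Lemma 6.2** *In polynomial time we can find a path system whose length minus reward is at most the minimum, over all path systems, of value minus reward.*

**Proof:** Use the matroids of Section 2.2 on the points, with the following elements.

- Each edge $e$ within a nonexclusive layer has cost $2c_e$.
- For all $u,v$, a *restart* pair $(u,v)$ has cost $d(v)+[d(v)-d(u)]$.
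- If the layer of $u$ precedes that of $v$, a *link* pair $(u,v)$ has cost $c_{uv}+[d(v)-d(u)]$.
- For each optional point $v$, a *skip* pair $(v,v)$ has cost equal to the reward of $v$.

A path system gives a common base. We take its edges within layers, a link for each step between layers, a restart from the last to the first point of each path, and skips for the uncovered points. This base costs at most the value of the system plus the rewards that it misses.

Conversely, take a least-cost common base. A component of its forest with edge set $F$, entry $v$, and exit $u$ can be covered by a walk from $v$ to $u$ of length at most
$$2c(F)-c_{uv}\le2c(F)+d(v)-d(u).$$
Summed over all components, the terms $d(v)-d(u)$ equal the sum of the bracketed terms in the base.

Discard the skipped points and join the walks by the links. No cycle arises, since links lead to later layers. Each resulting walk begins at the entry $v$ of a restart, whose cost pays for the edge $0v$. After shortcutting, we have a path system whose length plus missed rewards is at most the cost of the base. ∎

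### 6.2 Cores

Let $O_i$ be the branches of an optimal tree. Let $L_i$ be the cost of $O_i$ including its root edge, and let $t_i$ be its deepest vertex, of depth $D_i$. Doubling and shortcutting give a path $P_i$ that covers $O_i$, ends at $t_i$, and has length at most $2L_i-D_i$. By (2.4), these paths have total regret at most $2\eta L$ and total value at most $(1+3\eta)L$.

Call $O_i$ *good* if $L_i-R(O_i)\le\varepsilon^2D_i$. The other branches satisfy $L_i\le(1+\varepsilon^{-2})(L_i-R(O_i))$, so together they cost at most $2\varepsilon L$. The *core* of a good branch is

$$C_i=\{v\in O_i: d(v)\ge(1-\varepsilon)D_i\}.$$

We have
$$(1-\varepsilon^2)D_i\le R(O_i)\le D_i-\varepsilon D_i(K-|C_i|)/K,$$
so $|C_i|\ge(1-\varepsilon)K$. The length of $P_i$ is at most $(1+2\varepsilon^2)D_i$. Hence $C_i$ lies on a final segment of $P_i$ of length at most $2\varepsilon D_i$. It also follows that

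$$R\Bigl(V\setminus\bigcup_iC_i\Bigr)\le3\varepsilon L,\qquad\sum_{i\ \mathrm{good}}D_i\ge L/2. \tag{6.1}$$

### 6.3 Serving Isolated Cores

Let $\mathrm{Ball}(v,s)$ be the set of customers within distance $s\,d(v)$ of $v$. A customer $v$ is a *center* if

(i) $|\mathrm{Ball}(v,\rho)|\le K$,

(ii) $|\mathrm{Ball}(v,2\varepsilon)|\ge(1-\varepsilon)K$, and

(iii) a minimal spanning tree of $\mathrm{Ball}(v,\rho)\cup\{0\}$ costs at most $(1+\varepsilon)d(v)$.

Choose a maximal set $Z$ of centers such that $c_{zz'}>2\rho(d(z)+d(z'))$ for distinct $z,z'\in Z$. Serve each of the disjoint sets $\mathrm{Ball}(z,\rho)$ by the tree in (iii), and let $V'$ be the remaining customers. By (ii), $R(\mathrm{Ball}(z,\rho))\ge(1-3\varepsilon)d(z)$. This step therefore costs at most

$$R(V\setminus V')+8\varepsilon L. \tag{6.2}$$

Call the core $C_i$ *absorbed* if $t_i\in\mathrm{Ball}(z,\rho/2)$ for some $z\in Z$, and *shared* otherwise. Let $D_{\mathrm{abs}}$ and $D_{\mathrm{sh}}$ be the sums of $D_i$ over the two kinds of core.

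If $C_i$ meets $\mathrm{Ball}(z,\rho)$, then $D_i\le2d(z)$, so $C_i$ has diameter at most $4\varepsilon d(z)$. In particular, an absorbed core is disjoint from $V'$. Also, a core that meets $\mathrm{Ball}(z,2\varepsilon)$ is absorbed.

**Lemma 6.3** *A shared core $C_i$ has at least $(1-2\varepsilon)K$ vertices in $V'$. Moreover, $\mathrm{Ball}(t_i,6\rho)$ contains a customer of another branch.*

**Proof:** By the separation of the centers, $C_i$ meets at most one of the chosen balls. It avoids $\mathrm{Ball}(z,2\varepsilon)$, so by (i) and (ii) it loses at most $\varepsilon K$ vertices.

Suppose that $\mathrm{Ball}(t_i,6\rho)\subseteq O_i$. Then $t_i$ is a center: the core $C_i$ gives (ii), and shortcutting $P_i$ gives (iii). By maximality, some $z\in Z$ has $c_{zt_i}\le2\rho(d(z)+D_i)$. Thus $d(z)\le1.1D_i$, and
$$\mathrm{Ball}(z,2\varepsilon)\subseteq\mathrm{Ball}(t_i,6\rho)\subseteq O_i.$$
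Both this ball and $C_i$ contain at least $(1-\varepsilon)K$ of the at most $K$ vertices of $O_i$. They must meet, so $C_i$ is absorbed, a contradiction. ∎

**Lemma 6.4** *We can construct a capacitated tree of cost at most $(2+O(\varepsilon))L-\rho D_{\mathrm{abs}}/4$.*

**Proof:** Shortcut the paths $P_i$ to $V'$. If $C_i$ is absorbed by $z$, the new last vertex of $P_i$ is at distance at least $\rho d(z)/2\ge\rho D_i/4$ from $t_i$. The path therefore shortens by at least that amount.

Apply Lemma 6.2 to $V'$, with a single nonexclusive layer. We obtain paths of total length at most $(1+3\eta)L-\rho D_{\mathrm{abs}}/4$. Split them at an additional cost of at most $R(V')$, and add (6.2). ∎

### 6.4 Serving Shared Cores

**Lemma 6.5** *If $\rho$ is a sufficiently small constant, we can construct a capacitated tree of cost at most $(2+O(\varepsilon))L-D_{\mathrm{sh}}/2000$.*

**Proof (Parcels):** Let $g=\lceil K/100\rceil$, and note that $g\le K/2$. For each remaining customer $a\in V'$, use Garg's algorithm to find a tree on $g$ remaining customers that contains $a$. If it costs at most $\rho d(a)$, remove its vertices as a *parcel* with *anchor* $a$. Repeat until no customer succeeds, and let $Y$ be the set of customers left in $V'$.

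Each shared core has fewer than $g$ vertices in $Y$. Otherwise one of them, $a$, would lie on a $g$-vertex tree of cost at most $2\varepsilon D_i\le4\varepsilon d(a)$, and would succeed. A parcel $X$ with anchor $a$ has $R(X)\ge(1-\rho)(g/K)d(a)$. Together with (6.1), these facts give

$$R(Y)\le\frac{D_{\mathrm{sh}}}{100}+3\varepsilon L,\qquad R(V')\le D_{\mathrm{sh}}+3\varepsilon L,\qquad\sum_{\text{anchors }a}d(a)=O(D_{\mathrm{sh}}+\varepsilon L). \tag{6.3}$$

By Lemma 6.3, each shared core has at least $(1-2\varepsilon)K-(g-1)\ge g$ vertices in parcels. Any $j$ shared cores therefore meet at least $j$ parcels. By Hall's theorem, we can assign to the shared cores $C_i$ distinct parcels $X_i$ that meet them.

**(Layers):** For a shift $\xi>0$, define the *level* of a customer $v$ as $\lfloor\log_{1+\rho}(d(v)/\xi)\rfloor$. Every partition into levels arises from a shift of the form $\xi=d(v)$, and we try all of these. Form the following layers.

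- The customers of $Y$ at each level form a nonexclusive layer.
- Each parcel has an exclusive layer containing two copies of its anchor, called its *gates*. If the anchor has level $j$, this layer lies between the layers for levels $j$ and $j+1$. Gate layers in the same gap are ordered arbitrarily.
- One last exclusive layer contains an optional copy of each anchor $a$, called its *terminal*. Its reward is $\kappa d(a)$, where $\kappa=g/(12K)$.

In every path system, the two gates of a parcel lie on different paths.

**(A comparison system):** We claim that, for some shift, there is a path system whose value minus reward is at most

$$(1+O(\varepsilon))L-(\kappa-O(\rho))D_{\mathrm{sh}}. \tag{6.4}$$

We obtain it from the paths $P_i$ in four steps. To *cut* a step $uv$ means to delete it and start a new path with the edge $0v$. This adds at most $d(v)$ to the length and does not increase the regret.

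*Step 1.* Cut every step along which the level decreases. Suppose that $\log_{1+\rho}\xi$ is uniform on $[0,1]$. A step $uv$ with $d(v)<d(u)$ is then cut with probability at most $2(d(u)-d(v))/(\rho d(v))$. The regret of this step is at least $2(d(u)-d(v))$. For some shift, the added length is therefore at most $2\eta L/\rho$.

*Step 2.* Scan each path. Whenever the regret of the current path up to a vertex $v$ exceeds $\rho d(v)$, cut the step into $v$. Charging each cut to the regret accumulated since the previous one shows that we add at most another $2\eta L/\rho$. Now the distance $\mathrm{pos}(v)$ from the root to $v$ along its path satisfies

$$d(v)\le\mathrm{pos}(v)\le(1+\rho)d(v).$$

*Step 3.* Suppose that a parcel with anchor $a$ meets a shared core $C_i$. Then $D_i\le2d(a)$ and $c_{at_i}\le2\rho d(a)$. By Lemma 6.3, two customers from different optimal branches lie within $14\rho d(a)$ of $a$. For each of these two customers $w$, insert one gate into the path containing $w$, at the position required by the order of the layers.

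This position follows the last vertex $u$ whose level is at most that of $a$, or follows the root if there is no such vertex. It precedes the next vertex $v$, if there is one. There are two cases.

- If $w$ is at or before $u$, then $d(u)<(1+\rho)d(a)$ gives $\mathrm{pos}(u)-\mathrm{pos}(w)\le17\rho d(a)$. We say that the gate is *tied* to $u$.
- If $w$ is at or after $v$, then $d(v)>d(a)$ gives $\mathrm{pos}(w)-\mathrm{pos}(v)\le16\rho d(a)$. The gate is tied to $v$.

Each gate is within $31\rho d(a)$ of the vertex to which it is tied. We pay for a round trip from that vertex.

Several gates may be inserted into the same step $uv$. If a gate with anchor $a$ that is tied to $v$ immediately precedes a gate with anchor $b$ that is tied to $u$, we also pay for two extra traversals of $uv$. In this situation $d(a)<(1+\rho)d(b)$, so

$$c_{uv}\le(1+\rho)d(v)-d(u)=O(\rho)\,d(b).$$

By (6.3), all these insertions add $O(\rho)(D_{\mathrm{sh}}+\varepsilon L)$ to the value.

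A parcel that meets no shared core lies outside all cores. Give each of its gates a new path. By (6.1), these paths have total value $O(\varepsilon)L$.

*Step 4.* For each shared core $C_i$, the last piece of $P_i$ ends at $t_i$ or at a gate tied to $t_i$. Append the terminal of $X_i$ to it. This adds $O(\rho)D_i$ to the value and earns a reward of at least $\kappa(1-2\rho)D_i$. Finally, delete the original customers that are not in $Y$.

Since $\eta/\rho\le\varepsilon$, we have established (6.4). By Lemma 6.2, we can find a path system whose length minus reward is at most (6.4).

**(Loading the paths):** In this system, *select* each path that ends at a terminal, independently, with probability $1/10$. A selected path takes the parcel of its terminal as *free cargo*, at its end. Insert every other parcel at one of its gates, choosing an unselected path whenever possible. A parcel with anchor $a$ adds at most $2\rho d(a)$ to the length. Then shortcut all gates and terminals.

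Split the unselected paths with capacity $K$. On each selected path, split the customers other than the free cargo with capacity $K-g$, and leave the free cargo on the last piece. Every piece has at most $K$ customers.

We compare the splitting cost with $R(V')$. Free cargo incurs no such cost. For each covered terminal, with parcel $X$ and anchor $a$, the expected saving is $R(X)/10\ge\kappa d(a)$, which is its reward.

Any other customer $v$ on a selected path costs $d(v)/(K-g)\le(1+2g/K)\,d(v)/K$. A customer of $Y$ incurs this increase with probability at most $1/10$. A customer in a parcel incurs it only if the paths through both gates are selected, which has probability at most $1/100$. By (6.3), the expected total increase is at most

$$\frac{2g}{K}\Bigl(\frac{R(Y)}{10}+\frac{R(V')}{100}\Bigr)\le0.022\,\frac gK\,D_{\mathrm{sh}}+O(\varepsilon)L.$$

Add (6.2), (6.4), and the costs of inserting and splitting. Since $R\le L$, the expected cost is at most

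$$(2+O(\varepsilon))L-\Bigl(\bigl(\tfrac1{12}-0.022\bigr)\frac gK-O(\rho)\Bigr)D_{\mathrm{sh}}.$$

Because $g/K\ge1/100$, the coefficient of $D_{\mathrm{sh}}$ is at least $1/2000$ when $\rho$ is small enough. ∎

**Proof of Proposition 6.1:** Fix $\rho\le1/500$ small enough for Lemma 6.5. By (6.1), the cheaper of the trees from Lemmas 6.4 and 6.5 costs at most

$$(2+O(\varepsilon))L-\frac\rho8(D_{\mathrm{abs}}+D_{\mathrm{sh}})\le\Bigl(2+O(\varepsilon)-\frac\rho{16}\Bigr)L.$$

Choose $\varepsilon$ so small that this is at most $(2-\rho/32)L$. ∎

## 7 The Algorithm

**Theorem 7.1** *There is an absolute constant $\delta>0$ with the following property. Given identical customers, rational costs satisfying the triangle inequality, and any capacity $K$, a deterministic polynomial-time algorithm finds a $K$-capacitated spanning tree of cost at most $(2-\delta)L$.*

**Proof (Guarantee):** Take $\eta$ from Proposition 6.1. Run all the constructions of Sections 5 and 6, and return the cheapest tree. Each construction produces a capacitated tree on every input, and none uses $L$ or the optimal tree. One of Propositions 5.1 and 6.1 applies.

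**(Removing randomness):** There are polynomially many trees in the decomposition, offsets for each branch or path, and shifts $\xi$. We try them all.

The remaining random choices are the coins and configurations of Lemma 5.3 and the selections of Lemma 6.5. These choices are independent, and each has polynomially many outcomes. In each case our upper bound on the cost is a sum of polynomially many terms, each depending on a bounded number of the choices. In class 5, for this purpose, we bound the load at a hub by the sum of $\min\{K,|U|\}$ over all other sets $U$ that draw that hub and toss heads. We can therefore compute conditional expectations and fix the choices one at a time. ∎

## 8 Concluding remarks

Dividing the cost of our tree by $2-\delta$ gives a polynomial-time lower bound on $L$. By Theorem 4.1, its worst-case quality is strictly better than that of $LP^+$, which we could not improve on in the worst case even with exact separation of all its inequalities. This bound, however, comes from an algorithm and not from a description of the polytope. Our additional constraint (5.2) depends on the costs and allows violations at a price. It would be useful to have an explicit family of valid inequalities with integrality gap below 2. The example of Section 4 suggests that such inequalities must account for the customers lying behind the neighbors of a vertex.

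We have made no attempt to optimize $\delta$, and we do not expect this analysis to yield a value of practical significance. The best attainable guarantee remains open. Our proofs also use identical customers whenever they divide a sequence into pieces of exactly $K$ vertices. Whether a guarantee below 2 is possible for nonhomogeneous demands is another open question.

## References

Altinkemer, K., and B. Gavish. 1988. Heuristics with constant error guarantees for the design of tree networks. *Management Sci.* 34:331–341.

Araque G., J. R., L. A. Hall, and T. L. Magnanti. 1990. Capacitated trees, capacitated routing, and associated polyhedra. Working Paper OR 232-90, Operations Research Center, M.I.T.

Blauth, J., V. Traub, and J. Vygen. 2023. Improving the approximation ratio for capacitated vehicle routing. *Math. Programming* 197:451–497.

Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87. New York: Gordon and Breach.

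Friggstad, Z., and C. Swamy. 2014. Approximation algorithms for regret-bounded vehicle routing and applications to distance-constrained vehicle routing. *Proceedings of the 46th ACM Symposium on Theory of Computing*, 744–753.

Garg, N. 2005. Saving an epsilon: a 2-approximation for the $k$-MST problem in graphs. *Proceedings of the 37th ACM Symposium on Theory of Computing*, 396–402.

Grötschel, M., L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization.* Berlin: Springer.

Haimovich, M., and A. H. G. Rinnooy Kan. 1985. Bounds and heuristics for capacitated routing problems. *Math. Oper. Res.* 10:527–542.

Jothi, R., and B. Raghavachari. 2005. Approximation algorithms for the capacitated minimum spanning tree problem and its variants in network design. *ACM Trans. Algorithms* 1:265–282.

Papadimitriou, C. H. 1978. The complexity of the capacitated tree problem. *Networks* 8:217–230.

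Rathinam, S., and R. Sengupta. 2006. Matroid intersection and its application to a multiple depot, multiple TSP. Research report, Institute of Transportation Studies, University of California, Berkeley.

Zhao, J., and M. Xiao. 2026. Tight approximations for fixed-order vehicle routing with stochastic demands. arXiv:2610.16802.
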